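\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem,times}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bff}{\mathbf{f}}

\begin{document}

\title{\bf Entropy Contraction and Cutoff for the Cox-Polya-Gamma Algorithm in Multilevel Survival Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
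Bayesian Cox regression with a monotone spline baseline and random effects can be fitted with the Cox-Polya-Gamma (Cox-PG) Gibbs sampler of Ren, Morris and Barnett. They showed that the sampler is uniformly ergodic when the spline slopes are bounded, but their bound becomes informative only after a number of iterations exponential in the sample size $N$. We show that the correct order is $N\log N$. First, we prove that each iteration contracts relative entropy by an explicit factor, for every design and every convex constraint set, with no bound on the slopes. Next, we show that bounded slopes are necessary and sufficient for uniform ergodicity. For a fixed model with box constraints and bounded covariates, $O(N\log N)$ iterations suffice from the worst starting value. Finally, for independent and identically distributed subjects we find the worst-case mixing time exactly. It equals $\frac12t_\star\log N+O(N\log\log N)$ at every fixed accuracy, so the chain has a cutoff. The time scale $t_\star$ is computed from the observed information, does not depend on the prior, and is at most the largest number of deaths in one spline interval. We also show that the dependence of the contraction factor on the number of random effects is optimal on the logarithmic scale.
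\end{abstract}

\section{Introduction}

Proportional hazards regression \citep{cox} is the usual model for censored event times, and its Bayesian versions accommodate frailties, smooth effects and prior information \citep{ibrahim}. Posterior computation has to respect the monotonicity of the baseline cumulative hazard. \citet{ren} handle this with the Cox-Polya-Gamma (Cox-PG) algorithm. A gamma frailty turns the likelihood into a negative binomial kernel, Polya-gamma (PG) variables \citep{polson} make that kernel Gaussian, and one beta slice variable per spline interval absorbs the hazard rate. Their Theorem 1 states that this Gibbs sampler is uniformly ergodic if the precision of the random effects is bounded below and the spline slopes are bounded above.

That theorem leaves open how long the sampler must be run. Its proof combines the minorization arguments of \citet{choi} and \citet{wang} for PG samplers with that of \citet{mira} for slice samplers. The resulting minorization constant is at most $4^{-N\epsilon}$, where $N$ is the sample size and the frailty parameter $\epsilon$ is typically 100 or 1000. \citet{brown} recently strengthened uniform ergodicity of the logistic PG sampler to weighted norms, again with a constant that is a product over the observations.

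Polynomial bounds are known for related samplers. \citet{lee} obtain them for logistic and probit data augmentation with a Gaussian prior, from warm or specially constructed initial laws. \citet{az} prove entropy contraction for probit regression, building on \citet{alz}. \citet{johndrow} give lower bounds for imbalanced data, and \citet{nrs} and \citet{rs} bound the spectral gap of slice samplers with one auxiliary variable. These results do not cover the Cox-PG chain. It draws several slice variables together with the PG variables, the support of the slice variables moves with the parameter, and the unknown precision can make the posterior multimodal.

We give a polynomial rate for the Cox-PG chain and then determine its large-sample mixing time, including the leading constant. To bound the rate, we move the current state part of the way toward a posterior draw while holding the auxiliary variables fixed. Partial transport of this kind goes back to \citet{mccann} and was applied to Gibbs samplers by \citet{alz}. Here a move of fixed relative length would violate the slice constraints. Our main idea is to let the slice variables choose the length. The Jacobian of the resulting map then accounts exactly for the hazard term of the likelihood. We carry this out on a line, pass to higher dimensions by localization \citep{ls,klartag}, and treat the unknown precision by the perturbation argument of \citet{hs}.

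Section \ref{method} describes the sampler. Section \ref{theory} gives the finite-sample rates and Section \ref{large} the exact mixing time. Section \ref{examples} contains examples, including two on the sharpness of the constants. Proofs are in the supplement.

\section{Method: the Cox-PG transition}\label{method}

We use the hierarchical model of \citet{ren} in lighter notation. Subject $i\le N$ has study time $t_i$, death indicator $y_i\in\{0,1\}$ and design vector $m_i\in\R^d$, where $d=J+P+M$. The parameter $\eta=(u,\beta,\xi)$ consists of $J\ge1$ slopes of the piecewise linear baseline log cumulative hazard, $P$ fixed effects and $M$ random effects. Interval $j$ contains $n_j\ge1$ deaths, and $D=\sum_jn_j$. For $\epsilon>0$ put
\[
\psi_i=m_i^\top\eta-\log\epsilon,\qquad c_i=y_i+\epsilon,\qquad
l_N(\eta)=\frac1N\sum_{i=1}^N\{c_i\log(1+e^{\psi_i})-y_i\psi_i\}.
\]
The negative binomial likelihood is proportional to $e^{-Nl_N(\eta)}\prod_ju_j^{n_j}$.

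The state space $\cC_0$ is a nonempty open convex set which constrains only $(u,\beta)$ and on which $u>0$. Vector inequalities are read coordinatewise. The prior of $(u,\beta)$ is $\mathrm N(\mu_0,\Sigma_0)$ restricted by $\cC_0$. The random effects follow $\xi\mid\tau\sim\mathrm N(0,\tau^{-1}I_M)$ with $\tau\sim\mathrm{TG}(a_0,b_0,\tau_0)$, the law with density proportional to $\tau^{a_0-1}e^{-b_0\tau}$ on $[\tau_0,\infty)$. Write
\[
a=a_0+M/2,\qquad \mathbf b=(\mu_0,0),\qquad A(\tau)=\Sigma_0^{-1}\oplus\tau I_M,
\]
and let $e^{-g(s)}$ be the Laplace transform of $\mathrm{TG}(a,b_0,\tau_0)$. The posterior $\Pi$ of $\eta$ has density
\begin{equation}\label{post}
\begin{gathered}
\pi(\eta)\propto e^{-U(\eta)}\prod_{j=1}^Ju_j^{n_j}\quad(\eta\in\cC_0),\\
U(\eta)=Nl_N(\eta)+\tfrac12(\eta-\mathbf b)^\top A(0)(\eta-\mathbf b)+g(|\xi|^2/2).
\end{gathered}
\end{equation}

From the state $\eta$, one iteration first draws, independently,
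\begin{equation}\label{aux}
\omega_i\sim\mathrm{PG}(c_i,\psi_i),\qquad
\tau\sim\mathrm{TG}(a,b_0+|\xi|^2/2,\tau_0),\qquad
B_j\sim\mathrm{Beta}(n_j,1),
\end{equation}
and sets $v_j=u_jB_j$. Write $w=(\omega,\tau)$ and $z=(w,v)$. The next state is then drawn from the truncated normal density $\pi(\cdot\mid z)\propto e^{-H_w}$ on $\cC_v=\{\eta\in\cC_0:u>v\}$, where
\[
H_w(\eta)=\sum_{i=1}^N\{\tfrac12\omega_i\psi_i^2-(y_i-c_i/2)\psi_i\}+\tfrac12(\eta-\mathbf b)^\top A(\tau)(\eta-\mathbf b).
\]
This is the chain in Theorem 1 of \citet{ren}. We denote its kernel by $K$ and the kernel of the half step $\eta\mapsto z$ by $\cP$. If $M=0$, everything involving $\tau$ is omitted.

\section{Theoretical results: uniform ergodicity with explicit rates}\label{theory}

We measure convergence by the relative entropy $\KL$ and by the worst-case mixing time
\[
\tmix(\delta)=\min\Big\{k:\sup_{\eta\in\cC_0}\|K^k(\eta,\cdot)-\Pi\|_{\mathrm{TV}}\le\delta\Big\},\qquad0<\delta<1.
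\]
Put $\bar a=\max(a,2)$ and $\tau_1=\bar a/b_0$. The rate is expressed through
\begin{gather*}
\Lambda=\lambda_{\max}\Big[A(\tau_0/2)^{-1}\Big\{\frac14\sum_{i=1}^Nc_im_im_i^\top+A(\tau_0+2\tau_1)\Big\}\Big],\\
T=\max(D+1,\,2\Lambda),\qquad \chi=\max(1,\,4\tau_1/\tau_0)^{\bar a},
\end{gather*}
with $\chi=1$ if $M=0$. The factor $\chi$ does not depend on the data or on $N$. We let $G\ge2$ denote any common upper bound for
\[
N,\quad d,\quad\epsilon,\quad1/\epsilon,\quad\max_i|m_i|,\quad|\mathbf b|,\quad\tau_1,\quad\|A(\tau_0)\|,\quad\|A(\tau_0)^{-1}\|.
\]
It affects mixing times only through its logarithm.

\begin{enumerate}[label=(C\arabic*)]
\item The matrix $\Sigma_0$ is positive definite, $b_0>0$ and $\tau_0>0$.
\item The slopes $u$ are bounded on $\cC_0$.
\end{enumerate}

\begin{theorem}\label{thm1}
Under (C1), every probability measure $\mu$ on $\cC_0$ satisfies
\[
\KL(\mu K\,\|\,\Pi)\le\Big(1-\frac1{\chi T}\Big)\KL(\mu\,\|\,\Pi).
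\]
Moreover, the spectral gap of $K$ in $L^2(\Pi)$ is at least $1/(\chi T)$.
\end{theorem}

\begin{theorem}\label{thm2}
Assume (C1).
\begin{enumerate}[label=(\alph*)]
\item Let $\eta\in\cC_0$. Take $G$ so large that $\cC_0\cap\{|\cdot|\le G\}$ contains a ball of radius $1/G$ and a point with the same slopes as $\eta$. Then, for an absolute constant $C$ and all $k\ge0$,
\[
\|K^{k+1}(\eta,\cdot)-\Pi\|_{\mathrm{TV}}\le G^C\Big(1-\frac1{\chi T}\Big)^{k/2}.
\]
\item The chain is uniformly ergodic if and only if (C2) holds.
\end{enumerate}
\end{theorem}

\citet{ren} assume (C1), (C2) and $a\ge1$, so Theorem \ref{thm2}(b) contains their result and adds a converse. Part (a) needs no bound on the slopes. It gives geometric convergence from every starting value under the default constraint $u>0$, which their theorem excludes. By Theorem \ref{thm1}, MCMC averages of any $\varphi\in L^2(\Pi)$ have asymptotic variance at most $2\chi T\Var_\Pi\varphi$.

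Suppose that (C2) holds and that $u$ and $\beta$ are constrained separately, as with the box $0<u<u^+$. Then one value of $G$ serves for all $\eta$, and
\begin{equation}\label{mix}
\tmix(\delta)\le C\chi T\log(G/\delta)
\end{equation}
for an absolute constant $C$. For a fixed model with bounded covariates, $T$ and $G$ are $O(N)$. Thus \eqref{mix} is $O(N\log N)$ for every data set, whereas the minorization bound requires at least of order $4^{N\epsilon}$ iterations.

The quantity $\Lambda$ is the counterpart of the bound of \citet{lee} for logistic regression. The slice variables contribute $D+1$, and the two contributions combine by a maximum.

\section{Large samples: exact mixing time and cutoff}\label{large}

Under a vague prior, $\Lambda$ and $\chi$ are large and \eqref{mix} can be conservative. In large samples we can identify the true constant, and neither quantity appears in it. Let $\cL_N(\eta)=l_N(\eta)-\sum_j(n_j/N)\log u_j$ be the average negative log likelihood.

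\begin{enumerate}[label=(C\arabic*),start=3]
\item The dimensions, the intervals, $\epsilon$ and the prior are fixed, and $\cC_0=\{0<u<u^+\}$ with $u^+$ finite. The triples $(t_i,y_i,m_i)$ are independent and identically distributed with $m_i$ bounded. Each interval has positive probability of containing a death. The function $\cL=\E\cL_N$ attains its infimum on the open set $\cC_0$.
\end{enumerate}

The model need not be correctly specified. The design need not have full rank, so an intercept may be combined with cluster indicators. To allow for this, let $x_i$ be the part of $m_i$ that multiplies $\gamma=(\beta,\xi)$, let $\cS$ be the linear span of the support of $x_1$, and let $\vartheta$ be the orthogonal projection of $\gamma$ on $\cS$. The likelihood depends only on $\theta=(u,\vartheta)\in\R^J\times\cS$. Almost surely, for large $N$, the function $\cL_N$ has a unique minimizer $\hat\theta=(\hat u,\hat\vartheta)$, with positive definite Hessian $\cI$. Let $\Sigma=(\cI^{-1})_{uu}$ be the slope block of its inverse, and define
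\[
W=\diag\Big(\frac{n_j}{N\hat u_j}\Big),\qquad t_\star=N\lambda_{\max}(W\Sigma W).
\]
In words, $t_\star$ is the largest eigenvalue of the usual large-sample posterior covariance matrix of $(n_j\log u_j)_{j\le J}$.

\begin{theorem}\label{thm3}
Assume (C1) and (C3). For almost every data sequence, $t_\star/N$ converges to a positive limit, $t_\star\le\max_jn_j$ for large $N$, and for every fixed $\delta\in(0,1)$,
\[
\tmix(\delta)=\tfrac12\,t_\star\log N+O(N\log\log N).
\]
\end{theorem}

The leading term does not depend on $\delta$. The worst-case distance to the posterior therefore falls from nearly one to nearly zero in a window that is short compared with the mixing time, which is the cutoff phenomenon. In particular, the order $N\log N$ in \eqref{mix} is attained by typical data.

\citet{ren} remark in their simulation study that many deaths per interval slow the chain, and they suggest using more intervals. Theorem \ref{thm3} makes this precise: with equal counts, the leading term is at most $\{D/(2J)\}\log N$. The proof shows that, near $\hat\theta$, the slopes move by about $1/N$ per iteration, while the regression coefficients adjust to them at a rate bounded away from zero. The slopes thus behave like a stable dynamical system with small noise. This mechanism for cutoff is known for diffusions \citep{barrera}, and \citet{go} prove a related result for autoregressions motivated by a Gibbs sampler. Here the entropy estimates bring an arbitrary starting value near $\hat\theta$, and at the end they convert closeness in location into closeness in total variation.

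\section{Illustrative examples: time scale and sharpness}\label{examples}

Consider a survival curve with one interval and an intercept. Let $h_i=c_ie^{\psi_i}/(1+e^{\psi_i})^2$, evaluated at $\hat\theta$, and let $\bar t$ be the mean of the study times with weights $h_i$. Inverting the $2\times2$ information matrix gives
\[
t_\star=\frac{D^2}{D+\hat u^2\sum_ih_i(t_i-\bar t)^2}.
\]
This is the number of deaths multiplied by the share of the information on the slope that comes from the factor $u^D$.

The next result uses specially chosen designs to show that the terms $D+1$ and $\chi$ in Theorem \ref{thm1} reflect real behavior of the chain.

\begin{theorem}\label{thm4}
The following hold within the class of models satisfying (C1) and (C2).
\begin{enumerate}[label=(\alph*)]
\item For each $D\ge1$ there is a sequence of models with $\chi T=D+1$ and $\gap(K)\to1/(D+1)$.
\item There are models with $M\to\infty$, $N\le2M^2$, $|m_i|\le1$ and $\epsilon=a_0=b_0=\tau_0=1$ for which
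\[
\log\{1/\gap(K)\}\sim\log(\chi T)\sim\tfrac12M\log M.
\]
\end{enumerate}
\end{theorem}

By part (b), no bound that holds for all designs can be polynomial in $N$ and $M$ jointly.

\section{Discussion}

For a fixed multilevel survival model, the Cox-PG Gibbs sampler forgets any starting value in order $N\log N$ iterations, and the leading constant can be read from a maximum likelihood fit. Theorem \ref{thm3} keeps the dimension, the intervals and $\epsilon$ fixed. Its remainder depends on them and on the prior, and may matter at moderate sample sizes. Like Theorem 1 of \citet{ren}, our results concern the Gibbs chain for the negative binomial posterior with exact truncated normal draws. They do not cover its Metropolis-Hastings correction. The rate of that chain, and the mixing time when $J$ or $\epsilon$ grows with $N$, remain open.

\newpage
\section*{Supplement}
\subsection*{Appendix: Proofs}

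We begin with three definitions, the standard facts attached to them, and the lemmas used for Theorems \ref{thm1} and \ref{thm2}. Measures are identified with their densities.

\begin{definition}\label{defkl}
Relative entropy: $\KL(\mu\|\pi)=\int\log(d\mu/d\pi)\,d\mu$, or $\infty$ if $\mu\not\ll\pi$. It is convex in $\mu$ and does not increase when a Markov kernel is applied to both arguments. It satisfies Pinsker's inequality $2\|\mu-\pi\|_{\mathrm{TV}}^2\le\KL(\mu\|\pi)$, and
\begin{equation}\label{dual}
\KL(\mu\|\pi)=\sup_{\varphi\ \mathrm{bounded}}\Big\{\int\varphi\,d\mu-\int(e^\varphi-1)\,d\pi\Big\},\qquad
\mu(\mathcal A)\le\frac{\KL(\mu\|\pi)+\log2}{\log\{1/\pi(\mathcal A)\}}.
\end{equation}
\end{definition}

\begin{definition}\label{defgap}
Spectral gap of the two-block chain \citep{lwk}: under the joint posterior of $(\eta,z)$,
\[
\gap(K)=\inf_\varphi\frac{\E\Var\{\varphi(\eta)\mid z\}}{\Var\varphi(\eta)}
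=\inf_\varphi\frac{\E\Var\{\varphi(z)\mid\eta\}}{\Var\varphi(z)}.
\]
\end{definition}

\begin{definition}\label{defpg}
Polya-gamma law \citep{polson}: $\mathrm{PG}(c,\psi)$ has density $\cosh^c(\psi/2)e^{-\omega\psi^2/2}$ with respect to $\mathrm{PG}(c,0)$. It is therefore stochastically smaller than $\mathrm{PG}(c,0)$, which has a finite exponential moment. Its mean is $c\tanh(\psi/2)/(2\psi)\le c\min\{1/4,1/(2|\psi|)\}$.
\end{definition}

By Definition \ref{defpg}, the law of $w$ given $\eta$ has density $q_\eta(w)=e^{U(\eta)-H_w(\eta)}$ with respect to a fixed measure, and $\E\{\nabla H_w(\eta)\mid\eta\}=\nabla U(\eta)$. Since $H_w$ is quadratic, for every $h\in\R^d$,
\begin{equation}\label{em}
\begin{split}
U(\eta+h)-U(\eta)+\KL(q_\eta\|q_{\eta+h})&=\E\{H_w(\eta+h)-H_w(\eta)\mid\eta\}\\
&=\nabla U(\eta)^\top h+\tfrac12h^\top\bar Q(\eta)h,
\end{split}
\end{equation}
where $\bar Q(\eta)=\sum_i\E(\omega_i\mid\eta)m_im_i^\top+A\{\E(\tau\mid\eta)\}$.

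\begin{lemma}[\citealp{klartag}, Theorem 1.2, Euclidean case]\label{needle}
Let $\cC\subseteq\R^d$ be open and convex with $d\ge2$. Suppose $\int_\cC(1+|\eta|)|F|<\infty$ and $\int_\cC F=0$. Then Lebesgue measure on $\cC$ can be written as $\int\nu_I\,\nu(dI)$ for some measure $\nu$, where for $\nu$-almost every $I$ we have $\int F\,d\nu_I=0$ and one of the following holds. Either $\nu_I$ is carried by one point, or it has density $e^{-\Psi}$, with $\Psi$ smooth and convex, with respect to length on an open interval of a line.
\end{lemma}

\begin{lemma}\label{move}
Let $\pi(\eta,z)=\pi(\eta)p(z\mid\eta)$ be a joint density, let $\cP$ be the kernel with density $p$, and let $\KL(\mu\|\pi)<\infty$. Let $S_z(\eta)$ and $\mathcal J_z(\eta)>0$ be jointly measurable and satisfy, for every $z$,
\begin{equation}\label{cov}
\int_{\{\eta:\,\mu(\eta)p(z\mid\eta)>0\}}\pi(S_z(\eta),z)\,\mathcal J_z(\eta)\,d\eta\le\int\pi(\eta,z)\,d\eta.
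\end{equation}
Suppose that $F$ is $\mu$-integrable and that, for $\mu$-almost every $\eta$,
\[
\E\Big\{\log\frac{\pi(S_z(\eta),z)\,\mathcal J_z(\eta)}{\pi(\eta,z)}\ \Big|\ \eta\Big\}\ge F(\eta).
\]
Then $\KL(\mu\cP\|\pi\cP)\le\KL(\mu\|\pi)-\int F\,d\mu$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{move}]
Let $f=d\mu/d\pi$ and $\bar f=d(\mu\cP)/d(\pi\cP)$. Draw $\eta\sim\mu$ and $z\sim p(\cdot\mid\eta)$, and set
\[
Y=\frac{\bar f(z)}{f(\eta)}\cdot\frac{\pi(S_z(\eta),z)\,\mathcal J_z(\eta)}{\pi(\eta,z)}.
\]
By \eqref{cov}, $\E Y\le\int\bar f\,d(\pi\cP)=1$. Since $Y-1\ge\log Y$,
\[
\E(Y\mid\eta)-1\ge\E\{\log\bar f(z)\mid\eta\}-\log f(\eta)+F(\eta).
\]
Both relative entropies are finite, so every term is integrable. Integrating against $\mu$ gives the claim.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{slice}
Let $\cC\subseteq\R^d$ be open and convex, let $\phi_1,\dots,\phi_J$ be affine and positive on $\cC$, let $n_j>0$, and let $V$ be continuous on $\cC$. Let $\pi\propto e^{-V}\prod_j\phi_j^{n_j}$ be a density on $\cC$ with $\int e^{|\eta|}d\pi<\infty$. Let $\cP$ send $\eta$ to $z=(w,v)$, where $w$ has a positive density $q_\eta$, $v_j=\phi_j(\eta)B_j$, and $w$ and the $B_j\sim\mathrm{Beta}(n_j,1)$ are independent. Let $T\ge1+\sum_jn_j$ and $\Theta\sim\mathrm{Beta}(T-1,1)$. Suppose that for all $\eta,\eta^*\in\cC$ the point $\tilde\eta=\Theta\eta+(1-\Theta)\eta^*$ satisfies
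\begin{equation}\label{star}
\E\{V(\tilde\eta)-V(\eta)+\KL(q_\eta\|q_{\tilde\eta})\}\le\{V(\eta^*)-V(\eta)\}/T.
\end{equation}
Then $\KL(\mu\cP\|\pi\cP)\le(1-1/T)\KL(\mu\|\pi)$ for all $\mu$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{slice}]
We may assume that $\mu=f\pi$ has finite relative entropy. We may also assume $\sum_jn_j=T-1$. Otherwise add the constant factor $\phi_0=1$ with the missing exponent; its slice variable is independent of everything else and changes neither entropy.

\emph{Dimension one.} This step does not use the moment assumption. Let $F_\mu$ and $F_\pi$ be the distribution functions, and put $\rho=F_\pi^{-1}\circ F_\mu$ on the open interval $I=\{0<F_\mu<1\}$, which carries $\mu$. Since $\pi$ is positive and continuous, $\rho$ is nondecreasing and locally absolutely continuous, and $\pi(\rho(t))\rho'(t)=\mu(t)$ almost everywhere. Hence, for $\mu$-almost every $t$,
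\begin{equation}\label{ma}
\log f(t)=\log\rho'(t)+\sum_jn_j\log\frac{\phi_j(\rho(t))}{\phi_j(t)}-V(\rho(t))+V(t).
\end{equation}

Fix $v$. On the interval $\{t\in I:\phi_j(t)>v_j\text{ for all }j\}$ define
\[
\Theta(t)=\max_j\frac{v_j}{\phi_j(t)}\in(0,1),\qquad S(t)=\Theta(t)\,t+\{1-\Theta(t)\}\rho(t).
\]
Then $S(t)\in\cC$ and $\phi_j(S(t))>\Theta(t)\phi_j(t)\ge v_j$, so $S(t)$ satisfies all the slice constraints. Let $\iota$ be the least index attaining the maximum. Wherever the locally Lipschitz function $\Theta$ is differentiable, $\Theta'=-\Theta\phi_\iota'/\phi_\iota$. Because $\phi_\iota$ is affine, almost everywhere
\[
S'(t)=\Theta+\Theta'\{t-\rho(t)\}+(1-\Theta)\rho'(t)
=\Theta\,\frac{\phi_\iota(\rho(t))}{\phi_\iota(t)}+(1-\Theta)\rho'(t)>0.
\]
Thus $S$ is increasing and locally absolutely continuous, and \eqref{cov} holds with $\mathcal J=S'$ by a change of variables.

Now fix $t$ and let $z$ be random. The variables $-\log\{v_j/\phi_j(t)\}=-\log B_j$ are independent exponentials with rates $n_j$. Therefore $\Theta\sim\mathrm{Beta}(T-1,1)$, the index $\iota$ equals $j$ with probability $n_j/(T-1)$, and $\Theta$, $\iota$ and $w$ are independent. Concavity of the logarithm and $\E\Theta=(T-1)/T$ give
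\begin{equation}\label{jac}
\E(\log S'\mid t)\ge\frac1T\Big\{\sum_jn_j\log\frac{\phi_j(\rho(t))}{\phi_j(t)}+\log\rho'(t)\Big\}.
\end{equation}
The joint density $\pi(t,z)$ is proportional to $e^{-V(t)}q_t(w)\prod_jv_j^{n_j-1}\mathbb I\{v_j<\phi_j(t)\}$, and the indicators equal one at both $t$ and $S$. By \eqref{star},
\[
\E\Big\{\log\frac{\pi(S,z)}{\pi(t,z)}\ \Big|\ t\Big\}
=-\E\{V(S)-V(t)+\KL(q_t\|q_S)\mid t\}\ge-\frac{V(\rho(t))-V(t)}T.
\]
Adding \eqref{jac} and using \eqref{ma}, we see that Lemma \ref{move} applies with $F=T^{-1}\log f$. This proves the case $d=1$.

\emph{Higher dimensions.} The moment assumption and \eqref{dual} show that $\mu$ has a finite first moment, so Lemma \ref{needle} applies to $F=\mu-\pi$. For a bounded function $\varphi$ of $z$, consider the integrable function
\[
\Phi=\mu\cdot\cP\varphi-\pi\cdot\cP(e^\varphi-1)-(1-1/T)\,\mu\log f
\]
on $\cC$. We claim that $\int\Phi\,d\nu_I\le0$ for almost every $I$. If $\nu_I$ is a nonzero point mass, then $f=1$ at that point, and the claim follows from $\varphi\le e^\varphi-1$. If $\nu_I$ lives on an interval, then $\mu\,d\nu_I$ and $\pi\,d\nu_I$ have the same finite positive mass. After normalization they form a one-dimensional instance of the lemma with density ratio $f$ and potential $V+\Psi$. Condition \eqref{star} still holds, because $\Psi$ is convex and $\E(1-\Theta)=1/T$. The one-dimensional result and \eqref{dual} give the claim. Integrating over $I$ yields $\int_\cC\Phi\le0$, and the supremum over $\varphi$ completes the proof.
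\end{proof}

\begin{lemma}\label{gamma}
If $\tau\sim\mathrm{TG}(a,b,\tau_0)$ with $b>0$, then $\tau-\tau_0$ is stochastically smaller than a gamma variable with shape $\max(a,1)$ and rate $b$. Moreover, for $s\ge0$,
\[
\tau_0\le g'(s)\le\tau_0+\frac{\bar a}{b_0+s},\qquad0\le-g''(s)\le\frac{\bar a}{(b_0+s)^2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{gamma}]
The density of $\tau-\tau_0$ is proportional to $(\tau_0+t)^{a-1}e^{-bt}$. Its ratio to the stated gamma density is nonincreasing, which gives the ordering. With $b=b_0+s$ we have $g'(s)=\E\tau$ and $-g''(s)=\Var\tau$, and the bounds on $g'$ follow. If $a<1$, then $\Var\tau\le\E(\tau-\tau_0)^2\le2/b^2$. If $a\ge1$, comparison with the exponential density gives $\E\tau-\tau_0\ge1/b$, and truncation from below gives $\E\tau\ge a/b$. Integration by parts shows that $\E\{(b\tau-a)(\tau-\tau_0)\}=\E\tau$. Hence
\[
b\Var\tau=\E\tau-(b\E\tau-a)(\E\tau-\tau_0)\le\E\tau-(b\E\tau-a)/b=a/b.\qedhere
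\]
\end{proof}

\begin{lemma}\label{draw}
Suppose that $\cC_v\cap\{|\cdot|\le G\}$ contains a ball of radius $r\le1$, and put $X=1+\tau+\sum_i\omega_i$. For an absolute constant $C$ and $\Upsilon=Cd\log(GX/r)$,
\[
\sup_\eta\log\pi(\eta\mid z)\le\Upsilon,\qquad\E(|\eta|^2\mid z)\le G^CX,\qquad\sum_j\E\{\log^+(1/u_j)\mid z\}\le\Upsilon.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{draw}]
The absolute constant $C$ may change from line to line. We have $H_w(\eta)\ge|\eta|^2/(4G)-G^C$ everywhere, and $H_w\le G^CX$ on the ball. Let $\eta_*$ minimize $H_w$ on the closure of $\cC_v$, and put $\bar H=H_w-H_w(\eta_*)$. Then $\bar H\le X_1:=G^CX$ on the ball. Shrink the ball toward $\eta_*$ by the factor $1/X_1$. By convexity the image lies in the closure of $\cC_v$, and $\bar H\le1$ on it. Hence $\int_{\cC_v}e^{-\bar H}\ge e^{-1}\{r/(dX_1)\}^d$, which gives the first bound.

Convexity also gives $\bar H\{(\eta+\eta_*)/2\}\le\bar H(\eta)/2$, so $\int_{\cC_v}e^{-\bar H/2}\le2^d\int_{\cC_v}e^{-\bar H}$. By Jensen's inequality, $\E(\bar H\mid z)\le2d\log2$. Together with the lower bound on $H_w$, this gives the second bound.

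Let $\sigma^2=G^CX\ge1$ be that bound. Let $p$ be the density on $\{u>0\}$ proportional to $e^{-|\eta|^2/\sigma^2}\prod_j\max(1,u_j^{-1/2})$. Its normalizing constant is at most $(3\sigma)^d$. The third bound follows from
\[
0\le\KL\{\pi(\cdot\mid z)\|p\}\le\sup_\eta\log\pi(\eta\mid z)+1+d\log(3\sigma)-\tfrac12\sum_j\E\{\log^+(1/u_j)\mid z\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
We first make $U$ strongly convex by a bounded change. Let $s_0=\max(0,4\bar a/\tau_0-b_0)$ and, writing $s=|\xi|^2/2$, put
\[
R(\eta)=\mathbb I(s<s_0)\int_s^{s_0}\{g'(t)-g'(s_0)\}\,dt,\qquad V=U+R.
\]
If $M=0$, take $R=0$. Adding $R$ replaces $g$ on $[0,s_0]$ by its tangent at $s_0$. So $V$ is continuously differentiable, and twice differentiable off $\{s=s_0\}$. Lemma \ref{gamma} gives
\[
0\le R\le\bar a\log(1+s_0/b_0)=\log\chi,\qquad
\nabla_\xi^2R\preceq\frac{2s\bar a}{(b_0+s)^2}I\preceq\frac{\tau_1}2I.
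\]
The Hessian of $g(|\xi|^2/2)+R$ in $\xi$ is $g'(s_0)I\succeq\tau_0I$ for $s<s_0$. For $s>s_0$ it is at least $\{\tau_0-2\bar a/(b_0+s)\}I\succeq(\tau_0/2)I$. Since $l_N$ is convex, with $A_-=A(\tau_0/2)$ we obtain
\begin{equation}\label{low}
V(\eta+h)-V(\eta)\ge\nabla V(\eta)^\top h+\tfrac12h^\top A_-h.
\end{equation}
In the other direction, $\E(\omega_i\mid\eta)\le c_i/4$ and $\E(\tau\mid\eta)\le\tau_0+\tau_1$. So \eqref{em}, the bound on $\nabla^2_\xi R$ and the definition of $\Lambda$ give
\begin{equation}\label{up}
V(\eta+h)-V(\eta)+\KL(q_\eta\|q_{\eta+h})\le\nabla V(\eta)^\top h+\tfrac12\Lambda\,h^\top A_-h.
\end{equation}
Let $h=\eta^*-\eta$ and apply \eqref{up} to $(1-\Theta)h$. We have $\E(1-\Theta)=1/T$ and $\E(1-\Theta)^2=2/\{T(T+1)\}$. The left side of \eqref{star} is therefore at most
\[
\frac1T\Big\{\nabla V(\eta)^\top h+\frac\Lambda{T+1}h^\top A_-h\Big\},
\]
and \eqref{star} follows from $T\ge2\Lambda$ and \eqref{low}. The moment condition also follows from \eqref{low}. Thus Lemma \ref{slice} applies, with $\phi_j(\eta)=u_j$, to the normalization of $\tilde\pi=e^{-R}\pi$ and the unchanged kernel $\cP$.

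To return to $\pi$, let $\mathsf d(x,c)=x\log(x/c)-x+c\ge0$. For a finite measure $\nu$ and $f\ge0$ define
\[
\operatorname{Ent}_\nu f=\inf_{c>0}\int\mathsf d(f,c)\,d\nu,\qquad
\mathcal E_\nu f=\inf_{c(\cdot)>0}\iint\mathsf d\{f(\eta),c(z)\}\,\cP(\eta,dz)\,\nu(d\eta).
\]
Both functionals are increasing in $\nu$, and homogeneous of degree one in $\nu$ and in $f$. The optimal choices of $c$ are the mean of $f$ and its conditional mean given $z$. So, if $\nu$ and $\mu=f\nu$ are probability measures with $\KL(\mu\|\nu)<\infty$, then
\[
\operatorname{Ent}_\nu f=\KL(\mu\|\nu),\qquad\mathcal E_\nu f=\KL(\mu\|\nu)-\KL(\mu\cP\|\nu\cP).
\]
Lemma \ref{slice} says that $\operatorname{Ent}_{\tilde\pi}f\le T\mathcal E_{\tilde\pi}f$ whenever the left side is finite. Since $\tilde\pi\le\pi\le\chi\tilde\pi$, every $\mu=f\pi$ of finite relative entropy satisfies
\[
\operatorname{Ent}_\pi f\le\chi\operatorname{Ent}_{\tilde\pi}f\le\chi T\,\mathcal E_{\tilde\pi}f\le\chi T\,\mathcal E_\pi f.
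\]
That is, $\KL(\mu\cP\|\pi\cP)\le\{1-1/(\chi T)\}\KL(\mu\|\pi)$. The second half step does not increase relative entropy, which proves the first claim.

Finally, take $f=1+t\varphi$ with $\varphi$ bounded and centered, and let $t\to0$. The terms of order $t^2$ give $\Var\E(\varphi\mid z)\le\{1-1/(\chi T)\}\Var\varphi$. Bounded functions are dense in $L^2(\Pi)$, so Definition \ref{defgap} gives the bound on the gap.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By \eqref{post}, Lemma \ref{gamma} and $g(0)=0$,
\[
|\eta|^2/(4G)-G^C\le U(\eta)\le G^C(1+|\eta|^2).
\]
Since $\prod_ju_j^{n_j}\le e^{D|\eta|}$, the normalizing constant in \eqref{post} is at most $\exp(G^C)$. Thus $-\log\pi(\eta)\le G^C\{1+|\eta|^2+\sum_j\log^+(1/u_j)\}$. Whenever Lemma \ref{draw} applies, it follows that
\begin{equation}\label{one}
\KL\{\pi(\cdot\mid z)\|\pi\}\le G^C\{X+\log(1/r)\}.
\end{equation}
Also $\E(X\mid\eta)\le G^C$ for every $\eta$. In this proof let $\Theta=\max_jB_j$. It is independent of $w$ and is distributed as the maximum of $D$ uniform variables.

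(a) Let $\mathcal B$ and $\eta^\circ$ be the ball and the point in the statement. The ball $\Theta\eta^\circ+(1-\Theta)\mathcal B$ lies in $\cC_v\cap\{|\cdot|\le G\}$, so Lemma \ref{draw} applies with $r=(1-\Theta)/G$. We have $\E\log\{1/(1-\Theta)\}=\sum_{i\le D}1/i\le1+\log D$. Averaging \eqref{one} and using convexity gives $\KL\{K(\eta,\cdot)\|\pi\}\le G^C$. Theorem \ref{thm1} and Pinsker's inequality finish the proof.

(b) Assume (C2), fix a closed ball $\mathcal B\subset\cC_0$ of radius at most one, and take $G$ so large that $\mathcal B\subset\{|\cdot|\le G\}$. There is $s\in(0,1)$ such that, from every state, $\Theta\le s$ implies $\mathcal B\subset\cC_v$. This event has probability $p=s^D$. Let $\mu_\eta$ be the law of the next state conditional on it. By \eqref{one}, $\sup_\eta\KL(\mu_\eta\|\pi)<\infty$. Theorem \ref{thm1} then provides $k$ with $\|\mu_\eta K^k-\Pi\|_{\mathrm{TV}}\le1/4$ for all $\eta$. Since $K^{k+1}(\eta,\cdot)\ge p\,\mu_\eta K^k$, any two of the laws $K^{k+1}(\eta,\cdot)$ are within $1-p/2$ in total variation. This implies uniform ergodicity.

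Conversely, suppose that $u_j$ is unbounded on $\cC_0$. Each new slope exceeds its slice variable. After $k$ steps, the $j$th slope is therefore at least its initial value times a product of $k$ independent $\mathrm{Beta}(n_j,1)$ variables. It tends to infinity in probability as the initial value does. Hence $\sup_\eta\|K^k(\eta,\cdot)-\Pi\|_{\mathrm{TV}}=1$ for every $k$.
\end{proof}

\subsection*{Appendix: Proofs for large samples}

Assume (C1) and (C3). In this subsection $c$, $C$ and the constants in $O(\cdot)$ depend on the model and the data distribution, but not on $N$ or on the state of the chain. All statements hold for almost every data sequence and all large $N$. Probabilities refer to the chain. Write
\[
\ell=\log N,\qquad\sigma_N=\ell^2N^{-1/2},\qquad r_N=\ell^{-3},\qquad\Delta=\theta-\hat\theta.
\]

The Hessian of $\cL$ is positive definite on $\R^J\times\cS$. Indeed, the logarithmic terms force a null vector to have no slope component, and its remaining component is then orthogonal to the support of $x_1$. The derivatives of $\cL_N$ of each order are locally bounded uniformly in $N$. By the strong law, $\cL_N$ and its derivatives thus converge locally uniformly to those of $\cL$. By convexity, $\hat\theta$ converges to the interior minimizer of $\cL$, the matrix $\cI$ converges to a positive definite limit, and
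\begin{equation}\label{growth}
\cL_N(\theta)-\cL_N(\hat\theta)\ge c\min(|\Delta|,|\Delta|^2),
\end{equation}
with the upper bound $C|\Delta|^2$ for $|\Delta|\le c$. The prior gives mass at least $cN^{-d/2}$ to $\{|\Delta|\le N^{-1/2}\}$. Hence
\begin{equation}\label{conc}
\Pi(|\Delta|\ge t)\le CN^{d/2}e^{-cNt^2}\qquad(0<t\le1).
\end{equation}
It also follows that $t_\star/N$ has a positive limit. Since $l_N$ is convex, the Schur complement $\Sigma^{-1}$ is at least $\diag\{n_j/(N\hat u_j^2)\}$. So $NW\Sigma W\preceq\diag(n_j)$, and $t_\star\le\max_jn_j$.

We use a slow coordinate $\bs=W(u-\hat u)$ and a fast coordinate $\bff=(\cI\Delta)_\vartheta$. The quantities $|\Delta|$ and $|\bs|+|\bff|$ are comparable, and block elimination gives
\begin{equation}\label{schur}
(\cI\Delta)_u=\Sigma^{-1}(u-\hat u)+O(|\bff|).
\end{equation}
Let $\Gamma=(NW\Sigma W)^{-1}$. It is symmetric with eigenvalues of order $1/N$, and $\|I-\Gamma\|=\alpha:=1-1/t_\star$. Let $\hat\omega_i$ be the mean of $\omega_i$ at $\hat\theta$, and let $\cQ=N^{-1}\sum_i\hat\omega_ix_ix_i^\top$, acting on $\cS$. The inequality $\sinh(\psi)/\psi\ge1$ is equivalent to $e^\psi/(1+e^\psi)^2\le\tanh(\psi/2)/(2\psi)$. Therefore
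\begin{equation}\label{order}
cI\preceq\cI_{\vartheta\vartheta}\preceq\cQ\preceq CI\quad\text{on }\cS.
\end{equation}
Put $|\bff|_*=|\cQ^{-1/2}\bff|$.

\begin{lemma}\label{step}
There are $c_0,c_1\in(0,1)$ with the following property. Let the current state satisfy $|\Delta|\le c_0$, put $\varrho=|\Delta|^2+\sigma_N$, and mark the next state by a prime. With probability $1-O(N^{-3})$,
\begin{equation}\label{hp}
|\eta'|\le C\ell,\qquad|u'-u|\le C\ell/N,\qquad|\bff'|_*\le(1-c_1)|\bff|_*+C\varrho.
\end{equation}
Moreover,
\begin{equation}\label{drift}
\E(\bs'-\bs\mid\eta)=-\Gamma\bs+O\{(|\bff|+\varrho)/N\}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{step}]
Regard $\theta$ as the point of $\R^d$ obtained from $\eta$ by deleting the component in $\cS^\perp$. This leaves every $\psi_i$ unchanged. We use Lemma \ref{gamma} for $\tau$, the explicit law of $B_j$, and Bernstein's inequality for the independent, uniformly subexponential $\omega_i$, whose means are Lipschitz in $\psi_i$. With probability $1-O(N^{-3})$,
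\begin{gather*}
\tau\le C\ell,\qquad|u-v|\le C\ell/N,\qquad\textstyle\sum_i\omega_i\le CN,\\
\textstyle N^{-1}\sum_i\omega_ix_ix_i^\top=\cQ+O(|\Delta|+\sigma_N),\qquad
N^{-1}\nabla H_w(\theta)=\nabla l_N(\theta)+O(\sigma_N).
\end{gather*}
Fix such a $z$.

\emph{Conditional mean of the coefficients.} Let $\gamma(\tilde u)$ minimize $H_w(\tilde u,\cdot)$. For $|\tilde u-u|\le\sigma_N$, write $\gamma(\tilde u)=\vartheta+h+h^\perp$ with $h\in\cS$ and $h^\perp\in\cS^\perp$. The stationarity equation in $\cS^\perp$ involves only the prior, and $cI\preceq A(\tau)\preceq C\ell I$. Hence $|h^\perp|\le C\ell(1+|h|)$. The prior therefore contributes $O\{\ell^2(1+|h|)\}$ to the stationarity equation in $\cS$. After division by $N$, that equation reads
\[
\{\cQ+O(|\Delta|+\sigma_N)\}h=-\nabla_\vartheta l_N(\theta)+O(\sigma_N)=-\bff+O(\varrho).
\]
Since $|\bff|\le C|\Delta|$, for small $c_0$ we get
\begin{equation}\label{h}
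h=-\cQ^{-1}\bff+O(\varrho),\qquad|h^\perp|\le C\ell.
\end{equation}

\emph{The slopes.} Given $z$, the density of $u'$ on $\{v<u'<u^+\}$ is proportional to $\exp[-H_w\{u',\gamma(u')\}]$. The function $H_w\{u',\gamma(u')\}$ is a convex quadratic with Hessian $O(N)$. Its gradient at $v$ is $\lambda=\nabla_uH_w\{v,\gamma(v)\}$. By \eqref{h} and a Taylor expansion of $\nabla\cL_N$ about $\hat\theta$,
\begin{equation}\label{rate}
\frac{\lambda_j}N=\partial_jl_N(\theta)+O(|h|+\sigma_N)=\frac{n_j}{Nu_j}+(\cI\Delta)_j+O(|\bff|+\varrho).
\end{equation}
For small $c_0$ we have $cN\le\lambda_j\le CN$ and $u_j^+-v_j\ge c$. So the law of $t=u'-v$ is that of independent exponentials with rates $\lambda_j$, reweighted by a function lying between $1-CN|t|^2$ and $1$. The normalizing constant is $1-O(1/N)$. It follows that $|t|\le C\ell/N$ with probability $1-O(N^{-3})$, and that $\E(t_j\mid z)=1/\lambda_j+O(N^{-2})$. Inverting \eqref{rate} gives
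\[
\E(t_j\mid z)=\frac{u_j}{n_j}-\frac{(\cI\Delta)_j}{NW_{jj}^2}+O\Big(\frac{|\bff|+\varrho}N\Big).
\]
The excluded values of $z$ change the mean of $t_j$ by $O(N^{-3})$, because the slopes are bounded. Also $\E(v_j-u_j\mid\eta)=-u_j/(n_j+1)=-u_j/n_j+O(N^{-2})$. Adding the two means, multiplying by $W$ and using \eqref{schur} proves \eqref{drift}.

\emph{The coefficients.} Given $z$ and $u'$, the vector $\gamma'-\gamma(u')$ is centered normal. Its precision is at least $cI$ plus $cN$ times the projection on $\cS$. With probability $1-O(N^{-3})$ it is $O(\ell)$ and its component in $\cS$ is $O(\sigma_N)$. By \eqref{h} with $\tilde u=u'$, we then have $|\eta'|\le C\ell$ and
\[
\bff'=(I-\cI_{\vartheta\vartheta}\cQ^{-1})\bff+O(\varrho).
\]
By \eqref{order}, the matrix $I-\cQ^{-1/2}\cI_{\vartheta\vartheta}\cQ^{-1/2}$ has norm at most $1-c_1$. This completes \eqref{hp}.
\end{proof}

\begin{lemma}\label{path}
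Uniformly over starting values with $|\Delta_0|\le r_N$, the following hold with probability $1-o(1)$ for all iterations $1\le k\le N\ell^2$:
\[
|\eta_k|\le C\ell,\qquad|\Delta_k|\le C(r_N\alpha^k+\sigma_N),\qquad
|\bs_k-(I-\Gamma)^k\bs_0|\le C(r_N\alpha^k/\ell+\sigma_N).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{path}]
Multiply $\bs_{i+1}-\bs_i$ by the indicator that $|\Delta_i|\le c_0$ and that this step satisfies the second bound in \eqref{hp}. Let $\zeta_{i+1}$ be the result minus its conditional mean given the past. These are martingale differences of size $O(\ell/N)$, and $\sum_{i\ge0}\alpha^{2i}=O(N)$. By the Azuma-Hoeffding inequality and a union bound, with probability $1-o(1)$,
\[
\Big|\sum_{i<k}(I-\Gamma)^{k-1-i}\zeta_{i+1}\Big|\le\sigma_N\qquad\text{for all }k\le N\ell^2.
\]
With probability $1-o(1)$, \eqref{hp} also holds at each of these steps that begins in $\{|\Delta|\le c_0\}$. We work on both events. The truncation changes the conditional mean in \eqref{drift} by $O(N^{-3})$, so at every such step
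\begin{equation}\label{rec}
\bs_{i+1}=(I-\Gamma)\bs_i+\zeta_{i+1}+O\{(|\bff_i|+\varrho_i)/N\}.
\end{equation}

Suppose inductively that $|\Delta_i|\le\ell(r_N\alpha^i+\sigma_N)$ for all $i<k$, which is true for $k=1$. Then $|\Delta_i|\le c_0$, and $\varrho_i\le2(r_N\alpha^{2i}/\ell+\sigma_N)$ because $\ell^2r_N=1/\ell$. Iterating the last bound in \eqref{hp} and using $\alpha^2\ge1-c_1/2$ gives
\[
|\bff_i|\le C\{r_N(1-c_1)^i+r_N\alpha^{2i}/\ell+\sigma_N\}\qquad(i\le k).
\]
Iterating \eqref{rec} and using $\sum_{i\ge0}\alpha^i=O(N)$, we obtain
\[
|\bs_k-(I-\Gamma)^k\bs_0|\le\sigma_N+\frac CN\sum_{i<k}\alpha^{k-1-i}(|\bff_i|+\varrho_i)\le C(r_N\alpha^k/\ell+\sigma_N).
\]
Hence $|\Delta_k|\le C(|\bs_k|+|\bff_k|)\le C(r_N\alpha^k+\sigma_N)$. The constant does not depend on $k$ and is less than $\ell$ for large $N$, so the induction closes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
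The statements about $t_\star$ were proved above.

\emph{Lower bound.} Start from a state with $\vartheta=\hat\vartheta$ and $|\Delta_0|=r_N$, for which $\bs_0$ is an eigenvector of $\Gamma$ with eigenvalue $1/t_\star$. Let $k=\lfloor t_\star(\ell/2-7\log\ell)\rfloor$. Then $r_N\alpha^k\ge c\ell^2\sigma_N$. By Lemma \ref{path}, with probability $1-o(1)$ we have $|\bs_k|\ge cr_N\alpha^k$ and hence $|\Delta_k|\ge\sigma_N$. By \eqref{conc}, $\Pi(|\Delta|\ge\sigma_N)\to0$. The total variation distance at time $k$ therefore tends to one. Since this distance is nonincreasing in time, $\tmix(\delta)>k$.

\emph{Upper bound.} Start from any state, and let $\mathcal D_k$ be the entropy of the law of $\eta_k$ relative to $\Pi$. There are four stages, and all estimates are uniform in the starting value.

\emph{Stage 1: $\mathcal D_k\le CN\ell$ after $O(\ell)$ steps.} We may take $G=N$. As in the proof of Theorem \ref{thm2}(a), Lemma \ref{draw} applies at every step with $\E(\Upsilon\mid\eta)\le C\ell$, and $\mathcal D_1\le N^C$. Put $\Xi(\eta)=N|\vartheta|+|\gamma|^2$. Because the slopes are bounded, $U\le C(N+\Xi)$ and the normalizing constant in \eqref{post} is at most $e^{CN}$. Convexity of relative entropy and Lemma \ref{draw} give, for $k\ge1$,
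\begin{equation}\label{energy}
\mathcal D_k\le C\ell-\E\log\pi(\eta_k)\le C\,\E\,\Xi(\eta_k)+CN\ell<\infty.
\end{equation}

Next we show that large values of $\Xi$ force a large loss of entropy. The function $l_N$ is convex and uniformly Lipschitz. Using \eqref{growth} at $u=\hat u$, we get
\[
\gamma^\top\nabla_\gamma l_N(\eta)\ge l_N(u,\vartheta)-l_N(u,0)\ge c|\vartheta|-C.
\]
The prior part of $\nabla U$ is $A\{\E(\tau\mid\eta)\}(\eta-\mathbf b)$, with $\tau_0\le\E(\tau\mid\eta)\le\tau_0+\tau_1$. Hence $\gamma^\top\nabla_\gamma U\ge c\,\Xi-CN$. Also $|x_i^\top\gamma|\le|\psi_i|+C$, so Definition \ref{defpg} gives
\[
\E(\omega_i\mid\eta)(x_i^\top\gamma)^2\le C|x_i^\top\gamma|\le C|\vartheta|.
\]
Hence $\gamma^\top\bar Q_{\gamma\gamma}(\eta)\gamma\le C\,\Xi$.

Apply Lemma \ref{move} to the map $S(\eta)=(u,(1-\varsigma)\gamma)$, where $\varsigma\in(0,1/2)$ is a small constant. It preserves $\cC_v$ and has Jacobian $(1-\varsigma)^{P+M}$. By \eqref{em}, the conditional expectation in that lemma is
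\[
\varsigma\,\gamma^\top\nabla_\gamma U-\tfrac12\varsigma^2\gamma^\top\bar Q_{\gamma\gamma}\gamma+(P+M)\log(1-\varsigma)\ge c\,\Xi-CN.
\]
Together with \eqref{energy}, this gives
\[
\mathcal D_{k+1}\le\mathcal D_k-c\,\E\,\Xi(\eta_k)+CN\le(1-c')\mathcal D_k+CN\ell
\]
for a constant $c'\in(0,1)$. Since $\mathcal D_1\le N^C$, the claim follows.

\emph{Stage 2: reaching $\{|\Delta|\le r_N\}$.} Here $\chi T=O(N)$. By Theorem \ref{thm1}, a further $O(N\log\ell)$ steps give $\mathcal D_k\le N\ell^{-7}$. By \eqref{conc}, $\Pi(|\Delta|>r_N)\le\exp(-cN\ell^{-6})$. The second inequality in \eqref{dual} shows that $|\Delta_k|\le r_N$ with probability $1-o(1)$.

\emph{Stage 3: relaxation of the slopes.} Run a further $\lceil t_\star\ell/2\rceil$ steps. By Lemma \ref{path} and the Markov property, the chain then lies in $\mathcal A=\{|\Delta|\le C\sigma_N,\ |\eta|\le C\ell\}$ with probability $1-o(1)$.

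\emph{Stage 4: convergence in total variation.} By Markov's inequality, the last step of Stage 3 has $\Upsilon\le\ell^2$ with probability $1-o(1)$. Condition on this event and on the state being in $\mathcal A$. The resulting law $\mu$ is within $o(1)$ of the actual law in total variation, and by Lemma \ref{draw} its density is at most $2e^{\ell^2}\mathbb I_{\mathcal A}$. The marginal prior density $\pi_0$ of $\eta$ satisfies $-\log\pi_0\le C(1+|\eta|^2)$. So, on $\mathcal A$,
\[
\pi(\eta)\ge e^{-N\{\cL_N(\theta)-\cL_N(\hat\theta)\}}\pi_0(\eta)\ge e^{-C\ell^4}.
\]
Therefore $\KL(\mu\|\Pi)\le C\ell^4$. By Theorem \ref{thm1} and Pinsker's inequality, a further $O(N\log\ell)$ steps make the total variation distance $o(1)$.

The four stages take $t_\star\ell/2+O(N\log\ell)$ steps in all, which matches the lower bound.
\end{proof}

\subsection*{Appendix: Proofs for the examples}

\begin{proof}[Proof of Theorem \ref{thm4}]
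In both parts take $J=1$, $P=0$, $\Sigma_0=1$ and $0<u<1$. Place every study time at the midpoint of the interval, where the centered spline vanishes, so that $\psi_i$ does not involve $u$. Theorem \ref{thm1} gives the lower bounds on the gap. For the upper bounds we use test functions of $z$ in Definition \ref{defgap}.

(a) Take $M=0$, $N=D$ deaths and prior mean $\mu_0=-h$. Then $\Lambda=1$ and $\chi T=D+1$. As $h\to\infty$, the posterior law of $hu$ converges, with its moments, to the gamma law with shape $D+1$ and rate one. Thus $\E(hu)^2\to(D+1)(D+2)$ and $\Var(hv)\to D$. Since $\Var B_1=D/\{(D+1)^2(D+2)\}$,
\[
\gap(K)\le\frac{\E(hu)^2\,\Var B_1}{\Var(hv)}\longrightarrow\frac1{D+1}.
\]
The limiting chain is a gamma location chain of \citet{dks}; see also \citet{kn} for entropy contraction between partial sums.

(b) Put $h^2=3M\log M$ with $h>0$ and $M$ large. Give each of the first $M-1$ random effects $M$ deaths with covariate $1$. Give the last one $M^2$ censored subjects with covariate $2h/M^2$. All other entries of the design are zero. As $\epsilon=1$, the likelihood factors of the two kinds of effect are proportional to
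\[
\cosh(x/2)^{-2M}\qquad\text{and}\qquad e^{-hx}\cosh(hx/M^2)^{-M^2}.
\]
Let $F_1(\tau)$ and $F_2(\tau)$ be their means under $x\sim\mathrm N(0,1/\tau)$. We have $c\min(x^2,|x|)\le\log\cosh x\le x^2/2$. So, for $1\le\tau\le2M$, $F_1(\tau)$ lies between two absolute positive multiples of $(\tau/M)^{1/2}$. The second factor lies between $e^{-hx-x^2/2}$ and $e^{-hx}$, so
\[
2^{-1/2}e^{h^2/\{2(\tau+1)\}}\le F_2(\tau)\le e^{h^2/(2\tau)}.
\]
The posterior density of $\tau$ is proportional to $e^{-\tau}F_1^{M-1}F_2$. Up to a common constant, on $[1,2M]$ it equals $e^{O(M)}\tau^{(M-1)/2}F_2(\tau)$. On this scale, each of $[1,2]$ and $[M,M+1]$ has mass at least $M^{M/2}e^{-O(M)}$. With $t=\log M$, the interval $(t,2t]$ has mass at most $e^{O(M\log\log M)}$.

The conditional density of $\tau$ given $\eta$ is log-concave because $a\ge1$. Its survival function $\bar F$ is therefore log-concave with $\bar F(0)=1$, so $\bar F(2t)\le\bar F(t)^2$. Thus
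\[
\Var\{\mathbb I(\tau>t)\mid\eta\}=\bar F(t)-\bar F(t)^2\le\mathbb P(t<\tau\le2t\mid\eta).
\]
Under the posterior, this gives
\[
\gap(K)\le\frac{2\,\mathbb P(t<\tau\le2t)}{\min\{\mathbb P(\tau\le t),\mathbb P(\tau>t)\}}\le M^{-M/2}e^{O(M\log\log M)}.
\]
On the other hand $\chi=(2M+4)^{M/2+1}$ and $T=O(M^2)$, so $\log(\chi T)\sim\frac12M\log M$. This proves the claim.
\end{proof}

\end{document}
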